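\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\fn}{\mathfrak n}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\dist}{dist}
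\DeclareMathOperator{\gr}{gr}

\begin{document}

\title[The Alon Bound in Stable Representations]
{On the Relativized Alon Bound in Stable Representations of the
Symmetric Group: Sharp Failure Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C80; Secondary 60B20, 20C30, 20E05}

\begin{abstract}
A covering map of degree $n$ to a graph $B$ has a twisted adjacency operator
in every representation of $S_n$, and its new eigenvalues are those of the
standard representation. Friedman and Kohler showed that if $B$ is regular and
Ramanujan, then a random cover has a new eigenvalue beyond the Alon bound with
probability of order $n^{-\tau}$, where $\tau$ is the \emph{tangle power}.

We show that a single exponent governs all stable irreducible representations.
Consider the permutation model over any finite connected graph $B$ with
negative Euler characteristic and no half-loops. Let $\pi$ be an irreducible
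representation of $S_n$ with $k\ge1$ boxes below the first row. The probability
that the Alon bound is exceeded in $\pi$ by a sufficiently small fixed amount
is of order $(\dim\pi)^{-\tau}$ if $k$ is fixed, and is
$(\dim\pi)^{-\tau+o(1)}$ if $k=n^{o(1)}$. The integer $\tau$ depends only on
$B$, and is the tangle power when $B$ is regular. We also show that, for
$k\le n^\alpha$ with $\alpha<1/12$, the actions on points and on $k$-tuples
have nearly the same spectral gap, except with probability smaller than any
power of $1/n$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This article is about how often a random covering map violates the relativized
Alon bound. Fix a finite connected graph $B$, and form a cover $G\to B$ of
degree $n$ by choosing an independent uniform permutation for each edge. Let
$\rho$ be the norm of the adjacency operator of the universal cover of $B$. The
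relativized Alon conjecture \cite{F03} asserts that, with high probability, all
new eigenvalues of $G$ are at most $\rho+\epsilon$ in absolute value. Friedman
\cite{F08} proved it for bouquets, and Bordenave and Collins \cite{BC} proved
it for all $B$.

When $B$ is regular and Ramanujan, Friedman and Kohler \cite{FK} showed that
the exceptional probability is of exact order $n^{-\tau_{\rm tang}}$. Here
$\tau_{\rm tang}$ is the least value of edges minus vertices of a
\emph{tangle}, a small subgraph dense enough to force a large eigenvalue. They
conjectured that tangles are the only obstruction over every base graph.

The new eigenvalues of $G$ involve only one irreducible representation of
$S_n$. The others appear in the fibre powers of $G$ over $B$, that is, when the
same permutations act on $k$-tuples; the expansion of these graphs was studied
in \cite{FJRST}. The representations that first appear on $k$-tuples are those
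whose Young diagram has $k$ boxes below the first row. For fixed $k$ they are
called \emph{stable}, and their dimension is of order $n^k$. Each
representation $\pi$ gives a twisted adjacency operator $A_{G,\pi}$.

Suppose that $B$ has negative Euler characteristic and no half-loops. Our main
result gives an integer $\tau=\tau(B)$ such that, for small fixed $\epsilon>0$
and fixed $k\ge1$,
\begin{equation}\label{eq_intro}
\Prob\bigl[\|A_{G,\pi}\|>\rho+\epsilon\bigr]\asymp(\dim\pi)^{-\tau}.
\end{equation}
The same holds with exponent $-\tau+o(1)$ when $k=n^{o(1)}$. The graph $B$ need
not be regular or Ramanujan; if it is regular, then $\tau=\tau_{\rm tang}$. So
the tangle power is not special to the standard representation. We also find
the exponent at all larger thresholds, with finitely many exceptions, and it
too is independent of $\pi$.

Let us compare this with earlier work. That the probability in
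\eqref{eq_intro} tends to zero was proved for $k\le2$ in \cite{BC}, for fixed
$k$ by Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}, and for $k$ up to
a small power of $n$ by Cassidy \cite{Cas}. Cassidy's key estimate is an
$O(1/\dim\pi)$ bound on expected characters of words that are not powers, which
corresponds to the exponent $1$ in our upper bounds. To our knowledge, matching
bounds of the form \eqref{eq_intro} have been obtained only for $k=1$. Besides
\cite{F08,FK}, there is the ``staircase theorem'' \cite[Theorem~3.6]{CGTV} for
bouquets, which rests on work of Puder \cite{Pud}. The recent preprint
\cite{Tail} studies norm tails for polynomials in permutation matrices, and we
claim no priority in the case $k=1$. Formula \eqref{eq_intro} is a spectral
counterpart of a conjecture of Hanany and Puder \cite{HP}, which bounds the
expected stable character of a word by a power of the dimension depending only
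on the word. We neither use nor prove that conjecture.

The lower bound in \eqref{eq_intro} comes from $k$ disjoint tangles. For the
upper bound we must exclude every cheaper way of producing a large eigenvalue,
and we do so in three steps.

First, outside an event of negligible probability, an offending eigenvector has
\emph{all} $k$ of its coordinates confined to a bounded part of $G$. We deduce
this from the qualitative theorem of \cite{CGTV} by means of Talagrand's convex
distance inequality. This step applies to any self-adjoint matrix polynomial in
the permutations.

Second, confining $k$ coordinates costs $k$ times as much as confining one,
however much the coordinates share the same subgraph. This is a statement of
Hanna Neumann type about free groups, and it comes from work of Antol\'\i n and
Jaikin-Zapirain \cite{AJ,JZ}.

Third, we pass from fixed $k$ to growing $k$. As in \cite{FK}, we never compute
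the coefficients of the asymptotic expansions of expected traces: the first two
steps force the relevant ones to vanish. The polynomial method of \cite{CGTV}
then bounds the remainder uniformly in $k$.

Here is the plan of the article. Section~\ref{se_defs} fixes the definitions,
and Section~\ref{se_main} states our theorems and the results that we quote.
Section~\ref{se_fibre} proves the inequality on free groups.
Section~\ref{se_good} defines the good covers, and Section~\ref{se_local} proves
localization for them. Sections~\ref{se_general} and~\ref{se_proof} complete
the proofs of the theorems. Section~\ref{se_tau} deduces \eqref{eq_intro} and
identifies the exponent for regular base graphs.

\section{Review of the Main Definitions}\label{se_defs}

\subsection{Basic Notation}

We write $[n]=\{1,\dots,n\}$ and $(n)_v=n(n-1)\cdots(n-v+1)$. For a set $X$, we
let $X^{(k)}$ be the set of $k$-tuples of distinct elements of $X$. Throughout,
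$F$ is the free group on $a_1,\dots,a_r$, where $r\ge2$ is fixed, and $|w|$ is
the length of the reduced word $w$. Probabilities refer to a uniformly random
homomorphism $\sigma\colon F\to S_n$, which we identify with an element of
$S_n^r$. The notation $f\asymp g$ means that $f/g$ lies between two positive
constants for large $n$.

\subsection{Labelled Graphs and Order}

A \emph{labelled graph} is a directed graph with edge labels in $[r]$, in which
each vertex has at most one incoming and one outgoing edge of each label. An
$F$-set $X$ is a labelled graph, with an edge labelled $i$ from $x$ to $a_ix$.
A word $w$ then spells a walk from $x$ to $wx$. We write $G_\sigma$ for the
labelled graph on $[n]$ given by $\sigma$.

The \emph{order} of a finite graph $\psi$ is $\ord(\psi)=\#E_\psi-\#V_\psi$. If
$\psi'\subset\psi$ and no component of $\psi$ is a tree, then
$\ord(\psi')\le\ord(\psi)$. The order of an $F$-set is the supremum of the
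orders of its finite subgraphs, the empty one included. It is additive over
orbits, and $\ord(F/H)=\max(\rk H-1,0)$.

\subsection{Polynomials and Random Covers}\label{su_poly}

A \emph{polynomial} will always mean a self-adjoint element
$P=\sum_w p_w\otimes w$ of $M_D(\CC)\otimes\CC[F]$. It is \emph{non-negative}
if all entries of all the matrices $p_w$ are non-negative reals. We put
$K=1+\sum_w\|p_w\|$. For an $F$-set $Y$, we write $P_Y$ for the action of $P$
on $\CC^D\otimes\ell^2(Y)$. We define $b_Y$ similarly for $b\in\CC[F]$. For
$m\ge1$ let
\begin{equation}\label{eq_rho}
\rho_m=\rho_m(P)=\sup\bigl\{\|P_{F/H}\| : H\le F,\ \rk H\le m\bigr\}.
\end{equation}

Let $B$ be a finite connected graph with $\ord(B)\ge1$. Multiple edges and
whole-loops are allowed, but half-loops (edges equal to their own reverse) are
not. The \emph{permutation model} assigns a uniform $\sigma(e)\in S_n$ to each
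directed edge $e$, independently except that reverse edges receive inverse
permutations. If $G$ is the resulting cover and $\pi$ is a unitary
representation of $S_n$, we set
$$
A_{G,\pi}=\sum_e E_{h(e),t(e)}\otimes\pi(\sigma(e)).
$$
Here $h(e),t(e)$ are the head and tail of $e$, and the $E_{u,v}$ are matrix
units.

Choose a spanning tree of $B$, and let $r=\ord(B)+1$. Put $g_e=1$ on the tree,
and $g_e=a_i^{\pm1}$ on the two orientations of the $i$-th remaining edge. The
\emph{adjacency polynomial} $P=\sum_e E_{h(e),t(e)}\otimes g_e$ is
non-negative. By relabelling fibres along the tree, the spectrum of $A_{G,\pi}$
has the same law as that of $P$ in the representation $\pi\circ\sigma$ of $F$.
Moreover $P_{F/H}$ is the adjacency operator of the cover of $B$ with
fundamental group $H$. In particular $\|P_F\|$ is the Alon bound $\rho$.

\subsection{Stable Representations}\label{su_stable}

Let $\mu$ be a partition of $k\ge1$, and let $V^\mu$ be the corresponding
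irreducible representation of $S_k$. For $n\ge2k$ let $\mu[n]=(n-k,\mu)$. We
write $P_{\mu,n}$ for the random matrix by which $P$ acts on
$\CC^D\otimes V^{\mu[n]}$. The standard representation is the case $\mu=(1)$.

The group $S_k$ acts on $\ell^2(X^{(k)})$ by permuting coordinates. Let $e_\mu$
be the projection onto the $V^\mu$-isotypic component, and let $\ell^2_\mu(X)$
be its range. We need the following consequences of Pieri's rule and the hook
formula (see \cite{Mac}). The $S_n$-module $\ell^2_\mu([n])$ is a sum of
$\dim V^\mu$ copies of
\begin{equation}\label{eq_pieri}
{\rm Ind}_{S_k\times S_{n-k}}^{S_n}(V^\mu\boxtimes1)=\bigoplus_\nu V^{\nu[n]},
\end{equation}
where $\nu$ ranges over partitions such that $\mu/\nu$ is a horizontal strip.
Hence the $V^{\mu[n]}$-isotypic component $\cH_\mu(n)$ of $\ell^2([n]^{(k)})$
lies in $\ell^2_\mu([n])$. Also $V^{\mu[n]}$ does not occur in
$\ell^2([n]^{(k-1)})$. So every $v\in\cH_\mu(n)$ is \emph{harmonic}: its sum
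over any one coordinate, the others being fixed, is zero.

The hook formula gives
\begin{equation}\label{eq_dim}
\dim V^{\mu[n]}=\gamma\binom nk\dim V^\mu,\qquad
\gamma=\prod_{j=1}^{\mu_1}\frac{n-k-j+1}{n-k-j+1+\mu'_j},
\end{equation}
where $\mu'$ is the conjugate partition. Thus $1-\gamma\le2k/n$ for $n\ge4k$.
Let $\Pi$ be the projection onto $\cH_\mu(n)$. Both $\Pi$ and $e_\mu$ commute
with the transitive action of $S_n$, so they have constant diagonals, and the
ratio of their ranks is $\gamma$. Therefore
\begin{equation}\label{eq_proj}
\|(1-\Pi)e_\mu\delta_\bx\|^2\le(2k/n)\,\|e_\mu\delta_\bx\|^2
\qquad(\bx\in[n]^{(k)},\ n\ge4k).
\end{equation}

\subsection{Tempered Vectors}\label{su_tempered}

A vector $v$ in a unitary representation of $F$ is \emph{tempered} if
$\|bv\|\le\|b_F\|\,\|v\|$ for all $b\in\CC[F]$. Equivalently, $v$ is
annihilated by the kernel of $C^*(F)\to C^*_{\rm red}(F)$. So the tempered
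vectors form a closed invariant subspace, and the spectrum of $P$ on $\CC^D$
tensored with this subspace lies in $\Spec(P_F)$. If $H$ is cyclic, then $H$ is
amenable, and so every vector of $\ell^2(F/H)$ is tempered. In particular
$\rho_1=\|P_F\|$.

\section{The Main Theorems}\label{se_main}

We first state three results from the literature, and then our own.

\subsection{Results That We Quote}

Let $\ell^2_0$ denote the functions with sum zero.

\begin{theorem}[{\cite[Section~10]{CGTV}}; see also \cite{Cas}]\label{th_strong}
Fix $j\ge1$, $b\in\CC[F]$ and $\epsilon>0$. With probability tending to $1$ as
$n\to\infty$, the norm of $\sigma(b)$ on $\ell^2_0([n]^{(j)})$ is at most
$\|b_F\|+\epsilon$.
\end{theorem}

For nonempty $\cA\subset S_n^r$, the \emph{convex distance} to $\cA$ is
$$
d(\sigma,\cA)=\sup_\alpha\ \min_{\sigma'\in\cA}\
\sum_{(i,x):\ \sigma(a_i)x\ne\sigma'(a_i)x}\alpha(i,x),
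$$
where $\alpha$ ranges over non-negative functions on $[r]\times[n]$ with
$\|\alpha\|_2\le1$.

\begin{theorem}[Talagrand \cite{Tal}, McDiarmid \cite{McD}]\label{th_tal}
For all $u\ge0$ we have
$\Prob[\cA]\,\Prob[d(\sigma,\cA)\ge u]\le e^{-u^2/16}$.
\end{theorem}

Fix a bi-invariant total order on $F$. The formal series $\sum c_gg$ with
rational coefficients and well-ordered support form the Malcev--Neumann
division ring $\cE\supset\QQ[F]$.

\begin{theorem}[Cohn \cite{Cohn}, Lewin \cite{Lew}]\label{th_inner}
The rank over $\cE$ of a $p\times q$ matrix over $\QQ[F]$ is the least $s$ for
which it is the product of a $p\times s$ and an $s\times q$ matrix over
$\QQ[F]$.
\end{theorem}

\subsection{The Main Result}

\begin{theorem}\label{th_main}
Let $P$ be a non-negative polynomial, let $m\ge1$ be an integer, and let
$\lambda\in\RR$. There is a constant $C=C(P,m,\lambda)$ such that the following
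hold for all $k\ge1$, all partitions $\mu$ of $k$, and all $n\ge Ck$.
\begin{enumerate}
\item If $\lambda>\rho_m$, then
$\Prob\bigl[\|P_{\mu,n}\|>\lambda\bigr]\le(Ck)^{6(m+1)k}\,n^{-mk}$.
\item If $\lambda<\rho_{m+1}$, then
$\Prob\bigl[\|P_{\mu,n}\|>\lambda\bigr]\ge(Ck)^{-Ck}\,n^{-mk}$.
\end{enumerate}
\end{theorem}

The point is that the thresholds $\rho_m$ do not depend on $\mu$. For the
adjacency polynomial of $B$, every $\rho_m$ with $m\ge r$ equals the largest
eigenvalue of $B$ (by Lemma~\ref{le_major} below). This exceeds $\rho_1=\rho$,
because $F$ is not amenable. So we may define
$$
\tau(B)=\max\{m:\rho_m=\rho\}\in\{1,\dots,\ord(B)\}.
$$

\begin{corollary}\label{co_main}
Let $B$ be a finite connected graph without half-loops and with $\ord(B)\ge1$.
Let $G$ be a random cover in the permutation model, let $\pi=V^{\mu[n]}$ with
$|\mu|\ge1$, and fix $\lambda$ with $\rho_m<\lambda<\rho_{m+1}$.
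\begin{enumerate}
\item If $\mu$ is fixed, then
$\Prob[\|A_{G,\pi}\|>\lambda]\asymp(\dim\pi)^{-m}$.
\item If $\mu$ varies with $n$ and $|\mu|=n^{o(1)}$, then this probability is
$(\dim\pi)^{-m+o(1)}$.
\end{enumerate}
For $\lambda=\rho+\epsilon$ with $\epsilon>0$ sufficiently small, we have
$m=\tau(B)$. If $B$ is regular, then $\tau(B)$ is the tangle power of the
permutation model.
\end{corollary}

\begin{remark}
There is a reason for the restriction $|\mu|=n^{o(1)}$. Let $B$ be a bouquet of
two loops and $2\sqrt3<\lambda<4$, so that $m=1$. Let $p(\mu)$ be the
probability that a random cover of degree $k$ has norm greater than $\lambda$
in $V^\mu$. For $n>2k$, the probability that $\sigma$ has an invariant $k$-set
and is transitive on its complement is of order $\binom nk^{-1}$. By
\eqref{eq_pieri} and Frobenius reciprocity, the probability in the corollary is
therefore at least a constant times $\binom nk^{-1}p(\mu)$. So (2) for
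$k=n^\alpha$ would give $p(\mu)\le k^{o(k)}/\dim V^\mu$. This would prove the
Alon bound in the largest irreducible representations of $S_k$, which we do not
know how to do.
\end{remark}

\subsection{Results on Arbitrary Polynomials}

Without non-negativity, and inside the gaps of $\Spec(P_F)$, outlying
eigenvalues are still accounted for by small subgraphs.

\begin{definition}
For an integer $t\ge0$, let $\Sigma_{\mu,t}$ be the closure of the union of the
spectra of $P$ on $\CC^D\otimes\ell^2_\mu(X)$, over all $F$-sets $X$ of order
at most $t$. For $\Sigma\subset\RR$, let $\Out_{\mu,n}(\Sigma;\epsilon)$ be the
number of eigenvalues of $P_{\mu,n}$, with multiplicity, at distance at least
$\epsilon$ from $\Sigma$.
\end{definition}

Since $F$ acts freely on its own $k$-element subsets, $\ell^2_\mu(F)$ is a
multiple of the regular representation. So $\Sigma_{\mu,t}\supset\Spec(P_F)$.

\begin{theorem}\label{th_general}
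Let $P$ be any polynomial.
\begin{enumerate}
\item For $\epsilon>0$ there is a $C=C(P,\epsilon)$ such that, for all
$k,t\ge1$, all partitions $\mu$ of $k$, and all $n\ge2k$,
$$
\EE\bigl[\Out_{\mu,n}(\Sigma_{\mu,t-1};\epsilon)\bigr]
\le\bigl(C(k+t)\bigr)^{6(k+t)}\,n^{-t}.
$$
\item Fix $\mu$, $t$, and an open set $U$ that meets $\Sigma_{\mu,t}$. There is
a $c>0$ such that, for large $n$, the matrix $P_{\mu,n}$ has an eigenvalue in
$U$ with probability at least $cn^{-t}$.
\end{enumerate}
\end{theorem}

Thus if $U$ meets $\Sigma_{\mu,t}$ and its closure misses $\Sigma_{\mu,t-1}$,
then the probability of an eigenvalue in $U$ is of exact order $n^{-t}$.

\subsection{Tuples Versus Points}

For sets of transpositions, the spectral gap of $S_n$ is attained in the
standard representation; this is Aldous' conjecture, proved in \cite{CLR}. Our
last theorem is an approximate version for the action of random permutations on
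tuples. Its exceptional event is much rarer than a violation of the Alon bound.
We write $\lambda_{\max}$ for the top of the spectrum.

\begin{theorem}\label{th_aldous}
Let $P$ be non-negative, and fix $0<\alpha<1/12$, $\epsilon>0$ and an integer
$M\ge1$. With probability $1-O(n^{-M})$, for all $1\le k\le n^\alpha$ the norm
of $P$ on $\CC^D\otimes\ell^2_0([n]^{(k)})$ is at most
$\lambda_{\max}(P_{(1),n})+\epsilon$.
\end{theorem}

\section{Tangles in Fibre Powers}\label{se_fibre}

The goal of this section is the following deterministic fact, which makes the
exponent in Theorem~\ref{th_main} linear in $k$.

\begin{theorem}\label{th_fibre}
Let $X$ be an $F$-set, and suppose that $H\le F$ fixes $k\ge1$ distinct points
of $X$. Then $H$ lies in a finitely generated subgroup $L$ with
$k(\rk L-1)\le\ord(X)$.
\end{theorem}

The theorem combines two lemmas. Lemma~\ref{le_closure} is a form of
Jaikin-Zapirain's $L^2$-subgroup rigidity theorem \cite{JZ}.
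Lemma~\ref{le_inert} is a case of the fact that $L^2$-independent subgroups are
strongly inert \cite{AJ}. Related invariants of subgroups are studied by
Shomroni \cite{Sho}. We derive both lemmas directly from
Theorem~\ref{th_inner}.

\subsection{Fox Derivatives}

Let $\Lambda=\QQ[F]$, with augmentation $\varepsilon\colon\Lambda\to\QQ$ and
augmentation ideal $I$. The Fox derivative
$\partial=(\partial_1,\dots,\partial_r)\colon\Lambda\to\Lambda^r$ is defined by
$\xi-\varepsilon(\xi)=\sum_i\partial_i(\xi)(a_i-1)$. It satisfies
$\partial(gh)=\partial g+g\,\partial h$, and it restricts to an isomorphism of
left modules $I\to\Lambda^r$.

Given $H\le F$, let $W\subset\cE^r$ be the left $\cE$-span of
$\{\partial h:h\in H\}$, and let $s=\dim W$. Choose $h_1,\dots,h_s\in H$ whose
derivatives form a basis of $W$. We may assume $H\ne1$, so that $s\ge1$. In
this section tensor products are over $\QQ$ and carry the diagonal action of
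$F$.

\begin{lemma}\label{le_twist}
For any left $\Lambda$-module $Q$, the module $Q\otimes\cE$ is a
$\Lambda$-submodule of a left $\cE$-module.
\end{lemma}
\begin{proof}
Consider formal sums $\sum_{h\in F}q_h[h]$ with $q_h\in Q$ and well-ordered
support. The product of two well-ordered subsets of $F$ is well-ordered, and
each of its elements has finitely many factorizations. So the rule
$g\cdot q[h]=(gq)[gh]$ makes these sums a left $\cE$-module. The map
$q\otimes\sum c_hh\mapsto\sum c_hq[h]$ is $F$-equivariant, and a basis of $Q$
over $\QQ$ shows that it is injective.
\end{proof}

\subsection{An Overgroup of Small Rank}

\begin{lemma}\label{le_closure}
The set $L=\{g\in F:\partial g\in W\}$ is a subgroup of rank at most $s$
containing $H$.
\end{lemma}
\begin{proof}
The product rule shows that $L$ is a subgroup. Let $\fn$ be the left ideal
$\{\xi\in I:\partial\xi\in W\}$.

Take any $\xi_1,\dots,\xi_p\in\fn$. The matrix whose rows are the
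$\partial h_i$ and the $\partial\xi_l$ has rank $s$. By Theorem~\ref{th_inner}
there are $\beta_1,\dots,\beta_s\in I$ and an $s\times s$ matrix $A$ over
$\Lambda$ with
\begin{equation}\label{eq_factor}
h_i-1=\sum_jA_{ij}\beta_j,\qquad \xi_1,\dots,\xi_p\in\sum_j\Lambda\beta_j.
\end{equation}
As the $\partial h_i$ are independent, $A$ is invertible over $\cE$. Hence each
$\beta_j$ lies in $\fn$. Suppose that a $\Lambda$-linear map from $\fn$ to a
left $\cE$-module kills every $h_i-1$. Then it kills the $\beta_j$, and so the
$\xi_l$. Since these were arbitrary, any such map is zero.

Let $Q=\Lambda/\fn$, and write $\bar\xi$ for the class of $\xi$. Define the
$\Lambda$-linear map $\Delta\colon\Lambda\to Q\otimes Q$ by
$\Delta(g)=\bar g\otimes\bar g$ for $g\in F$. It kills every $h_i-1$. Since
$(1\otimes\varepsilon)\Delta(\xi)=\bar\xi$, it maps $\fn$ into
$Q\otimes(I/\fn)$. Now $I/\fn$ embeds in $\cE^r/W\cong\cE^{r-s}$, so by
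Lemma~\ref{le_twist} the module $Q\otimes(I/\fn)$ embeds in a left
$\cE$-module. By the previous paragraph $\Delta(\fn)=0$. Thus $\Delta$ is
defined on $Q$.

It follows that distinct elements of the form $\bar g$ are linearly
independent. Indeed, suppose that $\bar g=\sum c_i\bar g_i$ with the $\bar g_i$
independent. Applying $\Delta$ gives $c_ic_j=0$ for $i\ne j$, and applying
$\varepsilon$ gives $\sum c_i=1$. So $\bar g$ is one of the $\bar g_i$.

We have $\bar g=\bar g'$ exactly when $g^{-1}g'\in L$. Hence $Q=\QQ[F/L]$.
Therefore $\fn$ is the free left $\Lambda$-module on the elements $b-1$, with
$b$ in a basis of $L$, and $\rk L=\dim_\QQ(\fn/I\fn)$. By \eqref{eq_factor},
any finitely many elements of $\fn/I\fn$ span a space of dimension at most $s$.
\end{proof}

\subsection{A Lower Bound on the Order}

\begin{lemma}\label{le_inert}
If $H$ fixes $k$ distinct points of $X$, then $\ord(X)\ge k(s-1)$.
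\end{lemma}
\begin{proof}
Let $V=\QQ[X]\otimes\cE$. This is a right $\cE$-vector space with basis
$\{x\otimes1\}$, on which $F$ acts $\cE$-linearly from the left. Let $*$ be the
anti-involution of $\Lambda$ with $g^*=g^{-1}$. Define $d\colon V^r\to V$ and
$\phi\colon V^s\to V^r$ by
$$
d(v_1,\dots,v_r)=\sum_i(a_i^{-1}-1)v_i,\qquad
\phi(u_1,\dots,u_s)_i=\sum_j\partial_i(h_j)^*u_j .
$$
Theorem~\ref{th_inner} shows that conjugate transposition preserves rank. So
the $r\times s$ matrix $(\partial_i(h_j)^*)$ has rank $s$, and has a left
inverse over $\cE$. By Lemma~\ref{le_twist}, $\phi$ is injective.

Applying $*$ to the definition of $\partial$ gives
$d\phi(u)=\sum_j(h_j^{-1}-1)u_j$. The $k$ fixed points span an $H$-invariant
subspace $V_0\subset V$ of dimension $k$, and $d\phi$ maps $V_0^s$ to $V_0$.
Hence $\dim\ker d\ge ks-k$.

It remains to show that $\dim\ker d\le\ord(X)$. Identify the basis vector
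$x\otimes1$ in the $i$-th summand of $V^r$ with the edge labelled $i$ from
$a_i^{-1}x$ to $x$. A finite-dimensional subspace of $\ker d$ is supported on a
finite subgraph. Let $\psi$ be a component of that subgraph, and restrict $d$
to a map from the span of its edges to the span of its vertices.

In the cokernel, $x\otimes c$ and $gx\otimes gc$ are equal whenever $g$ spells
a walk in $\psi$ from $x$. So the cokernel is spanned by the class of any one
vector $x\otimes1$. If $\psi$ is not a tree, then some $g\ne1$ spells a closed
walk at $x$. In that case $(x\otimes1)(g-1)$ has class zero, and the cokernel
vanishes. In both cases the kernel has dimension at most $\max(\ord(\psi),0)$.
The sum of these numbers over the components is at most $\ord(X)$.
\end{proof}

Lemmas~\ref{le_closure} and~\ref{le_inert} together prove
Theorem~\ref{th_fibre}.

\subsection{The Spectral Consequence}

\begin{lemma}\label{le_major}
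Let $Y\to Y'$ be a map of $F$-sets. For $v\in\ell^2(Y)$, let $\tilde v(y')$ be
the $\ell^2$-norm of $v$ on the fibre over $y'$. Then $\|\tilde v\|=\|v\|$, and
$|\langle wu,v\rangle|\le\langle w\tilde u,\tilde v\rangle$ for all $w\in F$.
If $P$ is non-negative, then $\|P_Y\|\le\lambda_{\max}(P_{Y'})=\|P_{Y'}\|$.
\end{lemma}
\begin{proof}
The first inequality is Cauchy--Schwarz on each fibre. Applying it to the $D$
components of a vector gives $\|P_Y\|\le\lambda_{\max}(P_{Y'})$. The case of
the identity map gives the last equality.
\end{proof}

\begin{corollary}\label{co_sigma}
If $P$ is non-negative and $|\mu|=k$, then
$\Sigma_{\mu,km-1}\subset[-\rho_m,\rho_m]$.
\end{corollary}
\begin{proof}
Let $\ord(X)<km$. Each orbit in $X^{(k)}$ has the form $F/H$, where $H$ fixes
$k$ distinct points of $X$. Theorem~\ref{th_fibre} gives $L\supset H$ with
$\rk L\le m$. By Lemma~\ref{le_major},
$\|P_{F/H}\|\le\|P_{F/L}\|\le\rho_m$.
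\end{proof}

\section{Subgraph Counts and Good Covers}\label{se_good}

In this section we estimate the probability of containing a given subgraph, and
we describe the event on which localization will be proved.

\subsection{The Probability of a Subgraph}

Let $\psi$ be a labelled graph with $v$ vertices and $e$ edges, of which $e_i$
have label $i$. For $n\ge v$, the expected number of embeddings of $\psi$ in
$G_\sigma$ is
\begin{equation}\label{eq_embed}
\frac{(n)_v}{(n)_{e_1}\cdots(n)_{e_r}}.
\end{equation}
For $n\ge2v$ this lies between $2^{-v}n^{-\ord(\psi)}$ and
$2^en^{-\ord(\psi)}$. A graph of positive order has fewer vertices than edges.
So for $t\ge1$ and $n\ge2R$ the union bound gives
\begin{equation}\label{eq_union}
\Prob\left[\begin{array}{c}G_\sigma\text{ has a subgraph of order}\ge t\\
\text{with at most $R$ edges}\end{array}\right]
\le R\,(2rR^2+2)^R\,n^{-t}.
\end{equation}

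\begin{lemma}\label{le_plant}
Let $\psi$ be a subgraph with $v$ vertices of an $F$-set of order at most $t$.
For $n\ge4v$, the probability that $\psi$ embeds in $G_\sigma$ is at least
$\bigl(4^{r+1}(v+1)\bigr)^{-v}n^{-t}$.
\end{lemma}
\begin{proof}
In each tree component of $\psi$, take a maximal directed path labelled $1$,
possibly a single vertex, and add an edge closing it into a cycle. Now $\psi$
has no tree components, and its order $t'$ is at most $t$.

Let $Y$ be the number of embeddings of $\psi$, so that
$\EE Y\ge2^{-v}n^{-t'}$. Two embeddings can overlap in at most $(v+1)^v$
patterns. For each pattern, their union has at most $2v$ vertices and $2rv$
edges. It has no tree component, so its order is at least $t'$. Hence
$\EE Y^2\le(v+1)^v4^{rv}n^{-t'}$. Now use $\Prob[Y>0]\ge(\EE Y)^2/\EE Y^2$.
\end{proof}

\subsection{Good Covers}

Fix integers $k,M\ge1$. Apply Theorem~\ref{th_strong} to the countably many $b$
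with coefficients in $\QQ(\sqrt{-1})$. A diagonal argument and approximation of
coefficients give, for large $n$, sets $\cA_n\subset S_n^r$ of probability at
least $1/2$ such that
\begin{equation}\label{eq_An}
\limsup_{n\to\infty}\ \max_{\sigma'\in\cA_n}
\bigl\|\sigma'(b)|_{\ell^2_0([n]^{(j)})}\bigr\|\le\|b_F\|
\qquad(b\in\CC[F],\ 1\le j\le k).
\end{equation}
Put $\ell_n=\lceil(\log\log n)^2\rceil$.

\begin{definition}
We call $\sigma\in S_n^r$ \emph{good} if $d(\sigma,\cA_n)\le\log n$ and every
subgraph of $G_\sigma$ with at most $2(M+1)\ell_n$ edges has order at most $M$.
\end{definition}

By Theorem~\ref{th_tal} and \eqref{eq_union},
\begin{equation}\label{eq_bad}
\Prob[\sigma\text{ is not good}]\le2e^{-(\log n)^2/16}+n^{-M-1+o(1)}=O(n^{-M}).
\end{equation}

\begin{lemma}\label{le_mark}
If $\sigma$ is good, there is a set $Z_\sigma$ of at most $M$ vertices that
meets every subgraph of $G_\sigma$ of positive order with at most $2\ell_n$
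edges.
\end{lemma}
\begin{proof}
Suppose that $z_1,\dots,z_{j-1}$ have been chosen and that some such subgraph
avoids them. Take an inclusion-minimal one, $\theta_j$, and let $z_j$ be one of
its vertices. We claim that this process stops within $M$ steps.

If not, put $U_j=\theta_j\cup\dots\cup\theta_{M+1}$. The graph
$\theta_j\cap U_{j+1}$ omits $z_j$, so its order is at most $0$ by minimality.
Hence
$$
\ord(U_j)=\ord(U_{j+1})+\ord(\theta_j)-\ord(\theta_j\cap U_{j+1})
\ge\ord(U_{j+1})+1.
$$
Thus $\ord(U_1)\ge M+1$, which is impossible for good $\sigma$.
\end{proof}

We fix such a set $Z_\sigma$ for each good $\sigma$.

\section{Localization in Good Covers}\label{se_local}

We now show that, in a limit of good covers, a harmonic vector is tempered
apart from the piece whose coordinates all stay near $Z_\sigma$. We split
vertices into heavy and light ones, in the spirit of Kahn and Szemer\'edi
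\cite{FKS}. The use of an eigenvector to choose the weights in Talagrand's
inequality is familiar from \cite{AKV}.

\subsection{A Test for Tempered Vectors}

The following test is essentially due to Haagerup \cite{Haa}. Magee and de la
Salle \cite{MS} use a similar reduction to non-negative test functions.

\begin{lemma}\label{le_test}
Let $v$ be a vector in a unitary representation of $F$. Suppose that
\begin{equation}\label{eq_test}
\sum_wa(w)\,|\langle wv,v\rangle|\le\|a_F\|
\end{equation}
for every self-adjoint $a\in\CC[F]$ with non-negative coefficients. Then $v$ is
tempered.
\end{lemma}
\begin{proof}
Let $a(w)=|\langle wv,v\rangle|$ for $|w|=j$, and $a(w)=0$ otherwise. By
\eqref{eq_test} and Haagerup's inequality \cite{Haa},
$\|a\|_2^2\le\|a_F\|\le(j+1)\|a\|_2$. So $\|a\|_2\le j+1$.

Now let $c=b^*b$ be supported on words of length at most $q$. By
Cauchy--Schwarz, for every $p\ge1$,
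$$
\langle c^pv,v\rangle\le(pq+1)^{3/2}\|c^p\|_2\le(pq+1)^{3/2}\|c_F\|^p.
$$
So the spectral measure of $c$ at $v$ is supported in $[0,\|c_F\|]$. Hence
$\|bv\|^2\le\|b_F\|^2\|v\|^2$.
\end{proof}

\subsection{Limits of Good Covers}\label{su_limit}

Let $\cN$ be an infinite set of integers, and let $\sigma_n\in S_n^r$ be good
for each $n\in\cN$. Fix a non-principal ultrafilter $\omega$ on $\cN$. The
ultraproduct $\Omega$ of the sets $[n]$ is an $F$-set. Each of its finite
subgraphs embeds in $G_{\sigma_n}$ for $\omega$-almost all $n$. The sets
$Z_{\sigma_n}$ define a set $Z\subset\Omega$ of at most $M$ points, and we put
$X=FZ$.

Let $\cK$ be the Hilbert space ultraproduct of the spaces $\ell^2([n]^{(k)})$.
Its elements are bounded sequences $(v_n)$ modulo those with
$\lim_\omega\|v_n\|=0$. It is a unitary representation of $F\times S_k$, and it
contains $\ell^2(X^{(k)})$ as an invariant subspace.

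\begin{theorem}\label{th_local}
Let $v=(v_n)\in\cK$ with every $v_n$ harmonic. Then the component of $v$
orthogonal to $\ell^2(X^{(k)})$ is tempered.
\end{theorem}

\subsection{Proof of Theorem~\ref{th_local}}

We may assume that $\|v_n\|\le1$. For $x\in[n]$ put
$$
p_n(x)=\sum_{j=1}^k\ \sum_{\bx:\,x_j=x}|v_n(\bx)|^2,
$$
so that $\sum_xp_n(x)\le k$. Call $x$ \emph{heavy} if $p_n(x)>(\log n)^{-4}$,
and \emph{light} otherwise. There are at most $k(\log n)^4$ heavy vertices.

For $j\in[k]$ we define commuting projections on $\cK$ by multiplying by
indicator functions. Let $L_j$ correspond to the condition that $x_j$ is light.
Let $T_j^R$ correspond to the condition that $x_j$ is within distance $R$ of
$Z_{\sigma_n}$. Let $T_j$ be the strong limit of the increasing projections
$T_j^R$ as $R\to\infty$, and put $S_j=(1-T_j)(1-L_j)$. The product
$T_1\cdots T_k$ is the projection onto $\ell^2(X^{(k)})$.

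The $R$-neighbourhood of $Z_{\sigma_n}$ has bounded size, so $T_j^RL_jv=0$ for
all $R$. Hence $T_jL_jv=0$. Since $T_j+S_j+L_j=1+T_jL_j$, we have
$$
v=\prod_{j=1}^k(T_j+S_j+L_j)\,v.
$$
It suffices to show that each term of the expanded product, other than
$T_1\cdots T_kv$, is tempered. Fix $a$ as in Lemma~\ref{le_test}, supported on
words of length at most $q$, where $q\ge1$.

\medskip\noindent
\emph{Terms containing some $S_j$.} Such a term is the limit as $R\to\infty$ of
$u^R=(1-T_j^R)(1-L_j)u$, for some $u$ with $\|u\|\le1$. So it is enough to
verify \eqref{eq_test} for $u^R$ with $R\ge q$.

Let $W_n$ be the set of heavy vertices at distance greater than $R$ from
$Z_{\sigma_n}$. Let $A_n$ be the compression of $\sigma_n(a)$ to
$\ell^2(W_n)$. By Lemma~\ref{le_major}, applied to $\bx\mapsto x_j$, the left
side of \eqref{eq_test} is at most $\lim_\omega\|A_n\|$.

Put $p=\lfloor\ell_n/(2q)\rfloor$, and let $x\in W_n$. The entry
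$(A_n^{2p})_{xx}$ is a sum of products $a(w_1)\cdots a(w_{2p})$. In each of
them, the words $w_1,\dots,w_{2p}$ in turn spell a closed walk at $x$ of length
at most $\ell_n$ that avoids $Z_{\sigma_n}$. By Lemma~\ref{le_mark}, the union
of two such walks has order at most $0$, and so has cyclic fundamental group.
Hence the elements $w_{2p}\cdots w_1$ that occur commute with one another. They
therefore lie in one cyclic subgroup $C$ of $F$, and
$$
(A_n^{2p})_{xx}\le\bigl\langle(a_{F/C})^{2p}\delta_C,\delta_C\bigr\rangle
\le\|a_F\|^{2p}.
$$
Summing over $x$ gives $\|A_n\|\le(k(\log n)^4)^{1/(2p)}\|a_F\|$. By the choice
of $\ell_n$, the right side tends to $\|a_F\|$.

\medskip\noindent
\emph{The remaining terms.} After reordering the coordinates, such a term is
$T_1\cdots T_{k-j}L_{k-j+1}\cdots L_kv$ with $1\le j\le k$. It is an orthogonal
sum of vectors $u_\by$, obtained by fixing the first $k-j$ coordinates to be
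$\by=(\by_n)\in X^{(k-j)}$. It suffices to show that each $u_\by$ is tempered.

Extend $v_n$ by zero to tuples with repetitions. Then $u_\by$ is represented by
$\delta_{\by_n}\otimes f_n$, where $f_n\in\ell^2([n]^{(j)})$ equals
$v_n(\by_n,\bx)$ if all coordinates of $\bx$ are light, and is zero otherwise.
Therefore
$$
|\langle wu_\by,u_\by\rangle|\le|\varphi(w)|,\qquad\text{where}\quad
\varphi(w)=\lim_\omega\langle\sigma_n(w)f_n,f_n\rangle.
$$

Since $v_n$ is harmonic, $\sum_\bx v_n(\by_n,\bx)=0$. Only $o(n^j)$ tuples
$\bx$ have a heavy coordinate, so Cauchy--Schwarz gives
$\sum_\bx f_n(\bx)=o(n^{j/2})$. Thus the distance from $f_n$ to
$\ell^2_0([n]^{(j)})$ tends to zero.

Next we replace $\sigma_n$ by an element of $\cA_n$. Let $p_n'$ equal $p_n$ on
light vertices and $0$ on heavy ones. Then
$\|p_n'\|_2\le\sqrt k\,(\log n)^{-2}$. Define
$$
\alpha_n(i,x)=\sum_{g\in F}(4r)^{-|g|}\,p_n'\bigl(\sigma_n(g)^{-1}x\bigr).
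$$
We have $\|\alpha_n\|_2\le2\sqrt{rk}\,(\log n)^{-2}$. As $\sigma_n$ is good,
there is a $\sigma_n'\in\cA_n$ such that the edges $(i,x)$ with
$\sigma_n(a_i)x\ne\sigma_n'(a_i)x$ have total $\alpha_n$-weight at most
$2\sqrt{rk}/\log n$.

Fix $w\in F$, and let $Y_n=\{x:\sigma_n(w)x\ne\sigma_n'(w)x\}$. For $x\in Y_n$,
the walk spelled by $w$ from $x$ in $G_{\sigma_n}$ uses one of these edges. Its
tail is $\sigma_n(g)x$ for some $g$ with $|g|\le|w|$. Hence
$$
\sum_{x\in Y_n}p_n'(x)\le(4r)^{|w|}\,\frac{2\sqrt{rk}}{\log n}\longrightarrow0.
$$
The left side bounds the squared norm of $f_n$ on the tuples that meet $Y_n$.
On all other tuples $\sigma_n(w)$ and $\sigma_n'(w)$ agree. So
$\varphi(w)=\lim_\omega\langle\sigma_n'(w)f_n,f_n\rangle$ for every $w$.

By \eqref{eq_An}, it follows that $|\sum_wb(w)\varphi(w)|\le\|b_F\|$ for all
$b\in\CC[F]$. Choose $b$ with $|b(w)|=a(w)$ and $b(w)\varphi(w)\ge0$. Then
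$\|b_F\|\le\|a_F\|$, and \eqref{eq_test} holds for $u_\by$. \qed

\begin{corollary}\label{co_local}
Let $v_n\in\CC^D\otimes\cH_\mu(n)$ be unit eigenvectors of $P$, with
eigenvalues $\lambda_n$. If $\lambda=\lim_\omega\lambda_n$ is not in
$\Spec(P_F)$, then $v=(v_n)$ lies in $\CC^D\otimes\ell^2_\mu(X)$, and
$Pv=\lambda v$.
\end{corollary}
\begin{proof}
Clearly $Pv=\lambda v$ and $e_\mu v=v$. The component of $v$ orthogonal to the
invariant subspace $\CC^D\otimes\ell^2(X^{(k)})$ satisfies the same eigenvalue
equation. Its $D$ entries are tempered by Theorem~\ref{th_local}. So it is
zero.
\end{proof}

\section{Proof of Theorem~\ref{th_general}}\label{se_general}

We first prove the upper bound with an unspecified dependence on $\mu$ and $t$,
and then make that dependence explicit.

\subsection{The Bound for a Fixed Representation}

\begin{lemma}\label{le_fixed}
For fixed $P$, $\mu$, $t\ge1$ and $\epsilon>0$ we have
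$\EE[\Out_{\mu,n}(\Sigma_{\mu,t-1};\epsilon)]=O(n^{-t})$.
\end{lemma}
\begin{proof}
Define good covers using $k=|\mu|$ and $M=k+t$. Call a unit eigenvector of $P$
in $\CC^D\otimes\cH_\mu(n)$ \emph{outlying} if its eigenvalue is at distance at
least $\epsilon$ from $\Sigma_{\mu,t-1}$. We claim that there is an $R$ such
that, whenever $n\ge R$, $\sigma$ is good, and $v$ is outlying:
\begin{enumerate}
\item[(a)] $G_\sigma$ has a subgraph of order at least $t$ with at most $R$
edges;
\item[(b)] at least half of $\|v\|^2$ is carried by tuples whose coordinates
are all within distance $R$ of $Z_\sigma$.
\end{enumerate}
Otherwise there is a sequence of counterexamples, with $n,R\to\infty$, in which
the same one of (a) and (b) always fails. By Corollary~\ref{co_local}, the limit
vector is a unit eigenvector in $\CC^D\otimes\ell^2_\mu(X)$, and its eigenvalue
is not in $\Sigma_{\mu,t-1}$. If (a) always fails, then $\ord(X)\le t-1$, which
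contradicts the definition of $\Sigma_{\mu,t-1}$. If (b) always fails, then the
limit vector has squared norm at most $1/2$ on $X^{(k)}$, which is also a
contradiction. This proves the claim.

By (b) and Bessel's inequality, a good $\sigma$ has at most
$2D(M(2r+1)^R)^k$ orthonormal outlying eigenvectors. By (a) and
\eqref{eq_union}, the probability that $\sigma$ is good and has one is
$O(n^{-t})$. The remaining $\sigma$ contribute at most $Dn^k\,O(n^{-M})$ to the
expectation, by \eqref{eq_bad}.
\end{proof}

\subsection{Asymptotic Expansions}

This subsection is the polynomial method of \cite{CGTV}, with the dependence on
$k$ tracked as in \cite{MS,Cas}. Here $T_q$ denotes the Chebyshev polynomial
with $T_q(\cos\theta)=\cos q\theta$.

\begin{lemma}\label{le_expand}
There is a $C_1=C_1(P)$ with the following property. For each partition $\mu$
of $k$ and each $q\ge0$ there are numbers $c_{q,j}$, $j\ge0$, with
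$|c_{q,j}|\le4De^k(C_1k^2(q+1)^4)^j$, such that for all $N\ge k$ and $n\ge2k$,
$$
\Bigl|n^{-k}\,\EE\Tr T_q(P_{\mu,n}/K)-\sum_{j<N}c_{q,j}n^{-j}\Bigr|
\le\Bigl(\frac{C_1k^2(q+1)^4}{n}\Bigr)^N.
$$
\end{lemma}
\begin{proof}
Write $\Phi(n)=n^{-k}\,\EE\Tr T_q(P_{\mu,n}/K)$. Then $|\Phi(n)|\le D$ for
$n\ge2k$. Let $q_0$ bound the lengths of the words in $P$, and put
$L=k(qq_0+2)$ and $\kappa=(r+1)L$.

By \eqref{eq_pieri} and induction on $k$, the character of $V^{\mu[n]}$ is a
linear combination, with coefficients independent of $n\ge2k$, of the functions
$$
s\mapsto\#\{\bx\in[n]^{(j)}: sx_i=x_{\theta(i)}\text{ for all }i\}
\qquad(0\le j\le k,\ \theta\in S_j).
$$
Take $s=\sigma(w)$ with $|w|\le qq_0$, and classify the tuples $\bx$ by the
union of the walks that $w$ spells from their coordinates. This union has
$e\le kqq_0$ edges and $v\le e+k$ vertices. So for $n\ge L$, the quantity
$n^k\Phi(n)$ is a fixed linear combination of expressions \eqref{eq_embed} with
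such $e$ and $v$. Clearing denominators, we get $\Phi(n)=f(1/n)/g(1/n)$, where
$$
g(x)=\prod_{j=1}^{L-1}(1-jx)^r
$$
and $f$ is a real polynomial of degree at most $\kappa$.

Let $x_0=1/(4\kappa^2)$, and let $\|f\|$ be the maximum of $|f|$ on $[0,x_0]$.
Each point of this interval is within $x_0^2$ of some $1/n\le x_0$, where
$|f|\le D$. Markov's inequality gives $\|f'\|\le(2\kappa^2/x_0)\|f\|$. Hence
$\|f\|\le D+\|f\|/2$, and so $\|f\|\le2D$. The Markov inequality for higher
derivatives now gives
$$
\frac{|f^{(j)}(0)|}{j!}\le
\frac{(2\kappa^2/x_0)^j}{j!\,(2j-1)!!}\,2D=\frac{(16\kappa^4)^j}{(2j)!}\,2D .
$$
Put $z_0=k^2/(16\kappa^4)$. On the complex disc $|z|\le z_0$ we get
$|f(z)|\le2D\cosh k$, and also $|g(z)|\ge1-rL^2z_0\ge1/2$. So the Taylor
coefficients $c_{q,j}$ of $f/g$ satisfy $|c_{q,j}|\le4De^kz_0^{-j}$.

If $1/n\le z_0/2$, then $n\ge L$, and the tail of the Taylor series is at most
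$8De^k(nz_0)^{-N}$. If $1/n>z_0/2$, we bound $\Phi(n)$ and the finite sum
separately. This gives at most
$$
D+4De^k\sum_{j<N}(nz_0)^{-j}\le9De^k\bigl(2/(nz_0)\bigr)^N.
$$
Since $N\ge k$ and $1/z_0=16(r+1)^4k^2(qq_0+2)^4$, the lemma follows.
\end{proof}

\subsection{The Uniform Upper Bound}

\begin{proof}[Proof of Theorem~\ref{th_general}(1)]
Put $\Sigma=\Sigma_{\mu,t-1}$, $N=k+t$, $p=4N+2$ and $\eta=\epsilon/(3K)$. Take
the indicator function of
$\{\theta:\dist(K\cos\theta,\Sigma)\ge2\epsilon/3\}$, and convolve it $p$ times
with the uniform probability density on $[-\eta/p,\eta/p]$. The result has the
form $h(K\cos\theta)$, where $h\colon[-K,K]\to[0,1]$. We have $h=1$ at distance
at least $\epsilon$ from $\Sigma$, and $h=0$ at distance less than
$\epsilon/3$. Hence
\begin{equation}\label{eq_sandwich}
\Out_{\mu,n}(\Sigma;\epsilon)\le\Tr h(P_{\mu,n})
\le\Out_{\mu,n}(\Sigma;\epsilon/3).
\end{equation}

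Each convolution multiplies the $q$-th Fourier coefficient by a number of
absolute value at most $p/(\eta q)$. So $h(x)=\sum_qb_qT_q(x/K)$, with
$|b_0|\le1$ and $|b_q|\le2(p/(\eta q))^p$ for $q\ge1$. It follows that
$$
\sum_q|b_q|(q+1)^{4N}\le(C_2N)^{4N},\qquad C_2=C_2(\eta).
$$
Put $c_j=\sum_qb_qc_{q,j}$ for $j<N$; these series converge absolutely. By
Lemma~\ref{le_expand}, for all $n\ge2k$,
\begin{equation}\label{eq_expand_h}
\Bigl|n^{-k}\,\EE\Tr h(P_{\mu,n})-\sum_{j<N}c_jn^{-j}\Bigr|
\le(C_1k^2)^N(C_2N)^{4N}n^{-N}.
\end{equation}

Now hold $\mu$ and $t$ fixed and let $n\to\infty$. By \eqref{eq_sandwich} and
Lemma~\ref{le_fixed}, the first term in \eqref{eq_expand_h} is $O(n^{-N})$.
Hence $c_0=\dots=c_{N-1}=0$. These numbers do not depend on $n$, so
\eqref{eq_expand_h} gives $\EE\Tr h(P_{\mu,n})\le(CN)^{6N}n^{-t}$ for every
$n\ge2k$. The first inequality of \eqref{eq_sandwich} completes the proof.
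\end{proof}

\subsection{The Lower Bound}\label{su_lower}

Let $X$ be an $F$-set, and let $v\in\CC^D\otimes\ell^2_\mu(X)$ have finite
support. Consider the coordinates of the tuples in this support. Let $\psi(v)$
be the finite subgraph of $X$ formed by these vertices and the walks spelled
from them by the words of $P$. An embedding $\iota$ of $\psi(v)$ in $G_\sigma$
carries $v$ isometrically to a vector
$\iota v\in\CC^D\otimes\ell^2_\mu([n])$, and $P\iota v=\iota Pv$.

\begin{proof}[Proof of Theorem~\ref{th_general}(2)]
Since $U$ is open, it contains an interval $[\lambda-2\eta,\lambda+2\eta]$,
with $\eta>0$, where $\lambda$ is in the spectrum of $P$ on
$\CC^D\otimes\ell^2_\mu(X)$ and $\ord(X)\le t$. Finitely supported vectors are
dense in this space. Choose one of norm $1$ with $\|(P-\lambda)v\|\le\eta$.

By Lemma~\ref{le_plant}, $\psi(v)$ embeds in $G_\sigma$ with probability at
least $cn^{-t}$. In that event \eqref{eq_proj} gives $\|\Pi\iota v\|\ge1/2$ for
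large $n$. As $\Pi$ commutes with $P$, we also have
$\|(P-\lambda)\Pi\iota v\|\le\eta$. So $P_{\mu,n}$ has an eigenvalue within
$2\eta$ of $\lambda$.
\end{proof}

\section{Proofs of Theorems~\ref{th_main} and~\ref{th_aldous}}\label{se_proof}

Both theorems now follow by combining Sections~\ref{se_fibre}--\ref{se_general}.

\begin{proof}[Proof of Theorem~\ref{th_main}]
For (1), put $\epsilon=\lambda-\rho_m$. By Corollary~\ref{co_sigma}, an
eigenvalue of absolute value greater than $\lambda$ is at distance at least
$\epsilon$ from $\Sigma_{\mu,km-1}$. Now apply Theorem~\ref{th_general}(1) with
$t=km$.

For (2), use \eqref{eq_rho} and Lemma~\ref{le_major} to choose $H$ of rank at
most $m+1$, and a unit vector $u\in\CC^D\otimes\ell^2(F/H)$ supported on
finitely many cosets, with $\langle Pu,u\rangle=\lambda+\eta$ and $\eta>0$. Let
$s$ be the number of these cosets. None of these choices depends on $k$.

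Let $X$ be the disjoint union of $k$ copies of $F/H$, so that
$\ord(X)\le km$. For $y\in F/H$, let $\by\in X^{(k)}$ list the $k$ copies of
$y$. Different $y$ give tuples with disjoint sets of coordinates. So
$\delta_y\mapsto e_\mu\delta_\by/\|e_\mu\delta_\by\|$ is an $F$-equivariant
isometry from $\ell^2(F/H)$ to $\ell^2_\mu(X)$. Let $v$ be the image of $u$.

The graph $\psi(v)$ has $O(k)$ vertices. By Lemma~\ref{le_plant}, for
$n\ge Ck$ it embeds in $G_\sigma$ with probability at least
$(Ck)^{-Ck}n^{-km}$. For such an embedding, \eqref{eq_proj} and Cauchy--Schwarz
give $\|(1-\Pi)\iota v\|^2\le2sk/n$. Hence
$$
\|P_{\mu,n}\|\ge\langle P\Pi\iota v,\Pi\iota v\rangle
\ge\lambda+\eta-2Ksk/n,
$$
and this exceeds $\lambda$ if $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_aldous}]
Take any sequence $\sigma_n$, and let $\Omega$ be its ultraproduct as in
Subsection~\ref{su_limit}. Vectors with support of bounded size are
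asymptotically orthogonal to the constants. With Lemma~\ref{le_major}, this
gives
\begin{equation}\label{eq_AB}
\lim_\omega\lambda_{\max}(P_{(1),n})\ge\lambda_{\max}(P_\Omega)\ge\|P_Y\|
\end{equation}
for every $F$-set $Y$ that maps to $\Omega$. Taking $Y=F$, we see that
$\lambda_{\max}(P_{(1),n})\ge\rho_1-\epsilon/2$ for all $\sigma$ once $n$ is
large.

The constituents of $\ell^2_0([n]^{(k)})$ are the $V^{\mu[n]}$ with
$1\le|\mu|\le k$. So we must bound $\|P_{\mu,n}\|$ for
$1\le|\mu|\le n^\alpha$. Choose an integer $k_0\ge M/(1-12\alpha)$. There are
at most $2^j$ partitions of $j$. By Theorem~\ref{th_main}(1) with $m=1$, the
probability that $\|P_{\mu,n}\|>\rho_1+\epsilon/2$ for some $\mu$ with
$k_0\le|\mu|\le n^\alpha$ is at most
$$
\sum_{j\ge k_0}\bigl(2C^{12}n^{12\alpha-1}\bigr)^j=O(n^{-M}).
$$

Finitely many $\mu$ remain. Fix one, and define good covers using $k=|\mu|$ and
$M$. By \eqref{eq_bad}, it suffices to show that
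$\|P_{\mu,n}\|\le\lambda_{\max}(P_{(1),n})+\epsilon$ for all good $\sigma$ and
large $n$. Otherwise, take a sequence of counterexamples.
Corollary~\ref{co_local} shows that $\lim_\omega\|P_{\mu,n}\|$ is at most
$\|P_Y\|$ for $Y=F$ or for $Y=X^{(k)}$. Both sets map to $\Omega$, so this
contradicts \eqref{eq_AB}.
\end{proof}

\section{The Exponent for a Base Graph}\label{se_tau}

We finish by specializing Theorem~\ref{th_main} to adjacency operators.

\subsection{Proof of Corollary~\ref{co_main}}

By \eqref{eq_dim}, for $n\ge4k$ we have
$\frac12(n/k)^k\le\dim V^{\mu[n]}\le n^k$. So statements (1) and (2) follow
from Theorem~\ref{th_main}, applied to the adjacency polynomial. The definition
of $\tau=\tau(B)$ gives $\rho_\tau<\rho+\epsilon<\rho_{\tau+1}$ for small
$\epsilon>0$.

Now let $B$ be $d$-regular. Write $\gr(\psi)$ for the Perron--Frobenius
eigenvalue of the non-backtracking matrix of a finite graph $\psi$. The tangle
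power of the permutation model \cite{FK} is the least order of a connected
graph $\psi$ that immerses in $B$ and has $\gr(\psi)>\sqrt{d-1}$. Deleting
leaves changes neither the order nor $\gr$.

The connected graphs of minimum degree at least two that immerse in $B$ are
exactly the cores of the covers of $B$ whose fundamental group $H$ is finitely
generated and nontrivial. Such a core $\psi$ has order $\rk H-1$. The cogrowth
formula (see \cite{Nor,Pud}) says that
\begin{equation}\label{eq_cogrowth}
\|P_{F/H}\|=\begin{cases}
\gr(\psi)+(d-1)/\gr(\psi)&\text{if }\gr(\psi)>\sqrt{d-1},\\
2\sqrt{d-1}&\text{otherwise.}
\end{cases}
\end{equation}
Hence $\rho_{m+1}>\rho$ exactly when $m\ge\tau_{\rm tang}$. This says that
$\tau(B)=\tau_{\rm tang}$. \qed

\subsection{The Case of a Bouquet}

Let $B$ be a bouquet of $r$ loops, so that $d=2r$. A connected graph of order
$m-1$ has $\gr\le2m-1$, with equality for a bouquet of $m$ loops
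\cite[Section~8]{FK}. By \eqref{eq_cogrowth},
$$
\tau(B)=\Bigl\lfloor\frac{\sqrt{2r-1}+1}{2}\Bigr\rfloor,\qquad
\rho_m=2m-1+\frac{2r-1}{2m-1}\quad(\tau(B)<m\le r).
$$
Thus, if $s_1,\dots,s_r$ are independent uniform elements of $S_n$ and
$\pi=V^{\mu[n]}$ with $\mu$ fixed and nonempty, then
$$
\Prob\Bigl[\Bigl\|\sum_{i=1}^r\bigl(\pi(s_i)+\pi(s_i)^{-1}\bigr)\Bigr\|
>\lambda\Bigr]\asymp(\dim\pi)^{-m}\qquad(\rho_m<\lambda<\rho_{m+1}).
$$
For $\mu=(1)$ this is the staircase of \cite[Theorem~3.6]{CGTV}. Every
nontrivial stable irreducible representation has the same staircase, with
$\dim\pi$ in place of $n$.

\end{document}
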